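# Hardness and a Sharp Approximation Threshold for Treespace Fréchet Means under a Molecular Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rooted phylogenetic tree obeys a molecular clock when all of its leaves are equally far from the root. Skwerer, Provan and Marron proposed minimizing the Fréchet function on Billera–Holmes–Vogtmann treespace under this constraint. We determine how well this can be done for trees with $r$ leaves. Optimizing within the orthant of the unconstrained mean approximates the least possible increase in the Fréchet function within a factor $r^2$. For every $\varepsilon>0$ the factor $r^{2-\varepsilon}$ is NP-hard to achieve, even for six trees. The Fréchet function itself admits no approximation scheme unless P = NP, even when the data are two binary clock trees, and verifying local optimality is coNP-hard. The upper bound follows from a truncation theorem of wider use: shortening each edge of a tree to at most its length in the Fréchet mean never increases the Fréchet function.

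## 1. Introduction

The treespace of Billera, Holmes and Vogtmann (BHV) [4] is non-positively curved, and its geodesics can be computed in polynomial time [16]. Every sample of trees therefore has a unique Fréchet mean, which can be approximated by steps along geodesics [2, 14, 18]. Skwerer, Provan and Marron [17] complemented these global methods with optimality conditions and algorithms relative to a single orthant.

When edge lengths measure time and the leaves are contemporary species, every leaf must be at the same distance from the root. The Fréchet mean of such trees usually lacks this property, so it cannot be read as a dated history. The closing problem of [17] is to optimize the Fréchet function under constraints on the edges, with the clock as the motivating case. The same section asks about short certificates of optimality, and about how finding the right orthant compares with the maximum clique problem.

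This paper answers these questions for the clock constraint. Our main results are (1) a truncation theorem which locates constrained means for a large class of constraints, (2) an approximation guarantee of $r^2$ under the clock, with a matching lower bound on the exponent, and (3) hardness theorems for data which are themselves clock trees, and for verifying optimality. The guarantee is achieved by the two-stage strategy of [17], a global search followed by optimization in one orthant. Thus no polynomial algorithm improves on the exponent of that strategy unless P = NP. The situation resembles that of maximum clique on $N$ vertices, where the factor $N$ is easy and $N^{1-\varepsilon}$ is NP-hard [20]. To our knowledge, no hardness result or approximation guarantee was previously known for the clock-constrained problem.

Sec. 2 gives background and Sec. 3 discusses the problem and earlier work. The theorems are stated in Sec. 4, the algorithm is in Sec. 5, and the proofs are in Sec. 6. Open questions are in Sec. 7.

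## 2. Background

### 2.1. Phylogenetic trees

Trees have a root $0$ and leaves $[r]=\{1,\dots,r\}$, with $r\ge2$. An edge is identified with the nonempty set of leaves below it. Singletons are *leaf edges*. All other edges, including the root edge $[r]$, are *inner edges*. Two edges *cross* if they intersect and neither contains the other.

A tree is a vector $X$ of non-negative edge lengths whose support $E_X$ contains no crossing pair. It has at most $r-1$ inner edges. We write $X_j$ for the length of the leaf edge $\{j\}$, and lower case $x$ for the restriction of $X$ to inner edges. Such an $x$ is an *inner tree*, and $X$ is a *star* if $x=0$. Norms and inner products are Euclidean, and $\wedge,\vee$ denote the coordinatewise minimum and maximum.

Put $g_j(x)=\sum_{e\ni j}x_e$. The set of *clock trees* of height $H>0$ is
$$\mathcal C_H=\{X: X_j+g_j(x)=H\text{ for all }j\}.$$

### 2.2. BHV treespace geodesics

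For a crossing-free set $E$, let $\mathcal O(E)$ be the closed orthant of trees supported in $E$, and let $\mathcal O(X)=\mathcal O(E_X)$. Treespace $\mathcal T_r$ is the union of these orthants with the path metric $d$. As in [17], leaf edges are included. This space is CAT(0) [4].

**Theorem 2.1** (Owen and Provan [16]). *The edges of $X$ which cross an edge of $T$, and the edges of $T$ which cross an edge of $X$, have partitions $A_1,\dots,A_k$ and $B_1,\dots,B_k$, computable in polynomial time, such that*

- (P1) *no edge of $A_i$ crosses an edge of $B_j$ when $i>j$,*
- (P2) *the ratios $\|X_{A_l}\|/\|T_{B_l}\|$ are non-decreasing in $l$,*

*and*
$$d(X,T)^2=\|X-T\|^2+2\sum_l\|X_{A_l}\|\,\|T_{B_l}\|.\tag{2.1}$$

### 2.3. Fréchet means and clock means

The Fréchet function of the data $T^1,\dots,T^n$ is $F(X)=\frac1n\sum_i d(X,T^i)^2$. It is convex along geodesics, and $\sqrt F$ is 1-Lipschitz. It has a unique minimizer $\bar T$, and [18, Props. 4.3, 4.4]
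$$F(X)\ge F(\bar T)+d(X,\bar T)^2.\tag{2.2}$$
Leaf edges cross nothing, so
$$F(X)=F_{\rm in}(x)+\sum_j(X_j-\bar T_j)^2+\text{const}.\tag{2.3}$$
Here $\bar T_j$ is the average of the $T^i_j$, and $F_{\rm in}$ is the Fréchet function of $t^1,\dots,t^n$, whose minimizer is $\bar t$.

A *clock mean* is a minimizer of $F$ on the compact set $\mathcal C_H$. Define the *excess* of a tree and its optimal value by
$$\operatorname{exc}(X)=F(X)-F(\bar T),\qquad \Delta=\min_{X\in\mathcal C_H}\operatorname{exc}(X).$$
Thus $\Delta$ is the part of the mean squared error which is due to the constraint. In computational statements, the data and $H$ are rational inputs.

## 3. Problem Discussion

Take $r=3$ and $H=2$. Let $T^1$ and $T^2$ be the clock trees whose only inner edges are $\{1,2\}$ and $\{2,3\}$ respectively, each of length 1. Their mean is the star with leaf lengths $(3/2,1,3/2)$, which is not a clock tree. There are two clock means. Each has a root edge of length $3/8$ and one of the two competing edges, with length $1/4$.

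Gavryushkin and Drummond [6] pointed out that clock trees are not a convex subset of treespace, and developed other parameterizations for that reason. Heled and Bouckaert [9] minimize related objectives over time trees by restricting the topologies searched. Without convexity, the guarantees for proximal point methods [2] and cutting plane methods [7] do not apply. The known criteria for an edge to belong to the mean [1, 11] concern the unconstrained problem.

Within one orthant the clock constraint is linear, and the problem is convex. Any difficulty therefore lies in choosing the topology. Fitting an ultrametric to a dissimilarity matrix is NP-hard [10], but that objective is different, and its input is not a small number of trees.

A clock mean may use edges which occur in no data tree, so a reduction must control exponentially many candidate edges. We do this with pairs of trees whose long edges cancel in the mean. Such a pair strongly penalizes unwanted edges and ties together the lengths of wanted ones. In all our hard instances the unconstrained mean is either known explicitly or is the midpoint of a geodesic. The hardness is thus caused by the clock alone.

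## 4. Truncation and Complexity Theorems

All theorems in this section are proved in Sec. 6.

### 4.1. Truncation theorem

**Theorem 4.1** (Truncation). *Let $X$ be any tree, and let $X'$ be obtained by deleting the edges of $X$ which are not in $\bar T$. Then*
$$F(X)\ge F(X')+\|X-X'\|^2,\qquad F(X)\ge F(X\wedge\bar T)+\|X-X\wedge\bar T\|^2.$$

The tree $X$ need not be compatible with $\bar T$. The following consequence is immediate.

**Corollary 4.2.** *If a set of trees is closed under setting edge lengths to zero, then every minimizer of $F$ on it lies in $\mathcal O(\bar T)$. If it is closed under shortening edges, then every minimizer satisfies $X\le\bar T$.*

The set need not be convex. Examples are a bound on the number of edges, a minimum length for each edge present, and integrality of the lengths. The clock constraint is not of this type.

### 4.2. Approximation threshold

**Theorem 4.3.**

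(a) *Some clock tree, all of whose inner edges belong to $\bar T$, has excess at most $r^2\Delta$. A clock tree with excess at most $r^2\Delta+\eta$ can be computed in time polynomial in the input size, the largest edge length, $H$ and $1/\eta$.*

(b) *For every $\varepsilon>0$ it is NP-hard to find a clock tree with excess at most $r^{2-\varepsilon}\Delta+1$. This holds for $n=6$, with $\bar T$ a star, and with $H$ and all lengths integers bounded by a polynomial in $r$.*

On the instances in (b), the algorithm in (a) with $\eta=1$ runs in polynomial time. The exponent 2 is therefore sharp.

### 4.3. Data which obey the clock

Suppose the data lie in $\mathcal C_H$. The data tree nearest to $\bar T$ is within distance $\sqrt{F(\bar T)}$ of it, so the best data tree approximates $\min_{\mathcal C_H}F$ within a factor 4. The problem nevertheless remains hard.

**Theorem 4.4.** *There is a constant $c>0$ for which both of the following are NP-hard.*

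(a) *Given eight trees in $\mathcal C_H$, find $X\in\mathcal C_H$ with $\operatorname{exc}(X)\le r^c\Delta$.*

(b) *Given two binary trees in $\mathcal C_H$, find $X\in\mathcal C_H$ with $F(X)\le(1+c)\min_{\mathcal C_H}F$.*

Two is the smallest possible sample size in (b). Without the constraint, that case is solved by Thm. 2.1.

### 4.4. Verifying optimality

Let $X^\circ$ be the star with all leaf lengths equal to $H$.

**Theorem 4.5.** *It is NP-hard to distinguish data for which $X^\circ$ is not a local minimizer of $F$ on $\mathcal C_H$ from data for which $X^\circ$ is the unique clock mean. Hence, unless NP = coNP, neither local nor global optimality has polynomial-size certificates checkable in polynomial time.*

Murty and Kabadi [15] proved such a statement for indefinite quadratic programs. Here the objective is strongly convex on every orthant.

## 5. A method for approximating the clock mean

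**Algorithm 1.**

1. Set $S_1=T^1$. For $k=1,\dots,jn-1$, let $S_{k+1}$ be the point at proportion $1/(k+1)$ along the geodesic from $S_k$ to $T^{k+1}$, with superscripts taken modulo $n$.
2. Let $E$ be the set of inner edges of $S_{jn}$.
3. Minimize $F$, to accuracy $\eta/2$, over the clock trees with inner edges in $E$.

The number of passes $j$ is chosen in the proof of Thm. 4.3(a). Step 1 is the cyclic form of Sturm's inductive mean [2, 18]. Its rate was studied by Lim and Pálfia [12], and we include a short proof of a bound sufficient here.

**Lemma 5.1.** *If the data have diameter $D$, then $d(S_{jn},\bar T)^2\le D^2(7+3\log j)/j$.*

*Proof.* Balls are convex, so each $S_k$ is within $D$ of every data tree. Put $a_k=k\,d(S_k,\bar T)^2$. The CAT(0) inequality gives
$$a_{k+1}\le a_k+d(T^{k+1},\bar T)^2-d(T^{k+1},S_k)^2+D^2/(k+1).$$
For $in\le k<(i+1)n$ we have $d(S_k,S_{in})\le D/i$. Summing over these $k$ and using $F(S_{in})\ge F(\bar T)$ gives $a_{(i+1)n}\le a_{in}+3nD^2/i$. Finally $a_n\le4nD^2$. ∎

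Each update is 1-Lipschitz in $S_k$, so rounding errors at most add up. Step 3 minimizes a convex function over the polytope $\{x\in\mathcal O(E):g_i(x)\le H\text{ for all }i\}$, which contains $[0,H/r]^E$. Thm. 2.1 evaluates the function to any precision, so the ellipsoid method [8] performs Step 3 in polynomial time.

## 6. Analysis of the constrained Fréchet function

Sec. 6.1 gives a variational formula for the distance, which is used to prove the Truncation Theorem in Sec. 6.2. Sec. 6.3 develops the tool shared by all the reductions. Sec. 6.4 contains the main construction, and Sec. 6.5 completes the hardness proofs.

### 6.1. A variational formula

*Potentials* are positive numbers $p_e,q_e$, indexed by all possible edges, such that $p_a\le q_b$ whenever $a$ crosses $b$. Define
$$2\Phi(X,T)=\inf_{p,q}\Big(\sum_aX_a^2/p_a+\sum_bT_b^2q_b\Big).\tag{6.1}$$
It suffices to specify $p$ on $E_X$ and $q$ on $E_T$, since the remaining $p_a$ can be taken small and the remaining $q_b$ large. An edge of either tree which crosses no edge of the other can be ignored, since its term can be made arbitrarily small. The first part of the next lemma restates Thm. 2.1.

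**Lemma 6.1.**

(a) $d(X,T)^2=\|X-T\|^2+2\Phi(X,T)$.

(b) *$\Phi$ is non-decreasing and positively homogeneous in each argument.*

(c) *If $X,Y$ have disjoint supports, and so do $S,T$, then $\Phi(X+Y,S+T)\ge\Phi(X,S)+\Phi(Y,T)$.*

(d) $\Phi(X\vee Y,S\wedge T)+\Phi(X\wedge Y,S\vee T)\le\Phi(X,S)+\Phi(Y,T)$.

*Proof.* Given potentials, move from $X$ to $T$ in unit time as follows. Common edges change linearly. An edge $a\in E_X\setminus E_T$ shrinks at constant speed and vanishes at time $p_a/(1+p_a)$. An edge $b\in E_T\setminus E_X$ grows at constant speed from time $q_b/(1+q_b)$. Crossing edges are never present together, so this is a path in treespace. Its energy is at least $d(X,T)^2$, and at most $\|X-T\|^2$ plus the sum in (6.1).

Conversely, set $p$ on $A_l$ and $q$ on $B_l$ equal to $\|X_{A_l}\|/\|T_{B_l}\|$. These are potentials by (P1) and (P2), and they give the value in (2.1). This proves (a).

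Parts (b) and (c) follow directly from (6.1), with the potentials rescaled for homogeneity.

For (d), if $(p,q)$ and $(p',q')$ are potentials, then so are $(p\vee p',q\vee q')$ and $(p\wedge p',q\wedge q')$. In each coordinate the rearrangement inequality gives
$$\frac{(X\vee Y)^2}{p\vee p'}+\frac{(X\wedge Y)^2}{p\wedge p'}\le\frac{X^2}{p}+\frac{Y^2}{p'},$$
$$(S\wedge T)^2(q\vee q')+(S\vee T)^2(q\wedge q')\le S^2q+T^2q'.$$
Sum and take infima. ∎

### 6.2. Truncation and the upper bound

By Lem. 6.1(a), $F(X)=F(0)+\|X\|^2+2G(X)$, where
$$G(X)=\frac1n\sum_i\big(\Phi(X,T^i)-\langle X,T^i\rangle\big)$$
is positively homogeneous. To *prune* a tree by a set $S$ is to delete its edges which cross a member of $S$. Write $F_S$ and $G_S$ for the functions of the pruned data. The limit in the next lemma is the perpendicular term of the Decomposition Theorem of [17].

**Lemma 6.2.** *Suppose that $E_Y=S$, that $W$ has no edge in $S$, and that $Y+W$ is a tree. Then*
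$$G(Y+W)\ge G(Y)+G_S(W),\qquad \lim_{\lambda\downarrow0}\frac{G(Y+\lambda W)-G(Y)}{\lambda}=G_S(W).$$

*Proof.* Let $T'$ be a data tree $T$ pruned by $S$. Then $\langle W,T\rangle=\langle W,T'\rangle$ and $\Phi(Y,T)=\Phi(Y,T-T')$. Lem. 6.1(c) gives the inequality, and hence the lower bound on the limit.

For the upper bound, take the optimal potentials from the proof of Lem. 6.1(a) on $Y$ and $T-T'$. On $W$ and $T'$ take $(\lambda p',\lambda q')$, where $(p',q')$ are any potentials for $(W,T')$, with value $2v$ in (6.1). No edge of $Y$ crosses an edge of $T'$, and $\lambda p'_a\le q_b$ for small $\lambda$. So for small $\lambda$ these combine into potentials, and $\Phi(Y+\lambda W,T)\le\Phi(Y,T)+\lambda v$. Let $v$ decrease to $\Phi(W,T')$. ∎

**Proof of Thm. 4.1.** Let $E=E_{\bar T}$ and $S\subseteq E$. Pruning by $S$ does not change the data on $E$. Hence Lem. 6.1(d) gives
$$F_S(Y\vee Z)+F(Y\wedge Z)\le F_S(Y)+F(Z)\qquad\text{for }Y,Z\in\mathcal O(E).\tag{6.2}$$

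Let $M$ minimize $F_S$ on $\mathcal O(E)$. Taking $Y=M$ and $Z=\bar T$ in (6.2) yields $F(M\wedge\bar T)\le F(\bar T)$. By uniqueness of the mean, $M\ge\bar T$. Thus $E_M=E$.

Every tree near $M$ has the form $Y+W$, where $E_Y=E$ and $W$ has no edge in $E$. Optimality of $\bar T$ and the limit in Lem. 6.2 give $G_E(W)\ge0$. Pruning by $S$ and then by $E$ is the same as pruning by $E$. So Lem. 6.2, applied to the pruned data, gives
$$F_S(Y+W)\ge F_S(Y)+2G_E(W)\ge F_S(M).$$
Therefore $M$ is a local minimizer of $F_S$ in treespace, and by convexity a global one.

Now let $W$ be any tree with no edge in $E$. By (2.1) and (2.2), $F_S(\lambda W)\ge F_S(M)+\lambda^2\|W\|^2$ for all $\lambda>0$. So $\lambda G_S(W)$ is bounded below, which forces $G_S(W)\ge0$.

Apply this with $S=E_{X'}$ and $W=X-X'$. Lem. 6.2 gives $G(X)\ge G(X')$, which is the first inequality. Next, (6.2) with $S=\emptyset$ and (2.2) give
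$$F(X')-F(X'\wedge\bar T)\ge F(X'\vee\bar T)-F(\bar T)\ge\|X'-X'\wedge\bar T\|^2.$$
Since $X'\wedge\bar T=X\wedge\bar T$, adding the two estimates gives the second inequality. ∎

**Proof of Thm. 4.3(a).** Let $X$ be a clock mean. By (2.3), $\Delta=\alpha^2+\beta^2$, where
$$\alpha^2=F_{\rm in}(x)-F_{\rm in}(\bar t),\qquad \beta^2=\sum_j(X_j-\bar T_j)^2.$$
Put $y=x\wedge\bar t$ and $v=x-y$. Thm. 4.1, applied to $F_{\rm in}$, gives $F_{\rm in}(y)\le F_{\rm in}(x)$ and $\|v\|\le\alpha$. Setting $Y_j=X_j+g_j(v)$ completes $y$ to a clock tree $Y$. As $g_j(v)^2\le(r-1)\|v\|^2$,
$$\operatorname{exc}(Y)\le\alpha^2+\big(\beta+\sqrt{r(r-1)}\,\alpha\big)^2\le(r^2-r+2)\Delta\le r^2\Delta.$$

Suppose Step 1 of Algorithm 1 ends within distance $\zeta$ of $\bar T$. Since $y\le\bar t$, the part of $y$ outside the set $E$ of Step 2 has norm at most $\zeta$. Deleting that part and lengthening the leaf edges moves $Y$ by at most $r\zeta$, to a tree feasible in Step 3. As $\sqrt F$ is 1-Lipschitz, an inverse polynomial $\zeta$ makes the change in $F$ at most $\eta/2$. By Lem. 5.1, polynomially many passes suffice. ∎

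### 6.3. Balanced pairs

**Definition 6.3.** A *balanced pair* consists of two disjoint crossing-free sets $A,B$ of inner edges, called its *sides*, weights $w_e\ge1$, and a partition into *blocks* $(A_l,B_l)$. In each block, every edge of $A_l$ crosses every edge of $B_l$, and $\|w_{A_l}\|=\|w_{B_l}\|>0$. For an inner tree $x$ put
$$\Psi_A(x)=\Phi(x,w_B)-\langle x,w_A\rangle,$$
and define $\Psi_B$ symmetrically. The *level* of an edge $a$ of the pair is $s_a=x_a/w_a$.

**Lemma 6.4.**

(a) $\Psi_A(x)\ge0$.

(b) *Suppose that no edge of $x$ outside $A$ crosses an edge of $B$, that all edges of $A_l$ have the same level $\sigma_l$, and that $\sigma_{l'}\le\sigma_l$ whenever an edge of $A_{l'}$ crosses an edge of $B_l$. Then $\Psi_A(x)=0$.*

(c) *Let $0<\delta\le1\le R$, $\epsilon=\delta^2/(36R)$ and $\Theta>2\Psi_A(x)$. One can mark at most $\Theta/\epsilon$ objects, each a block or an edge of $x$ outside $A$, so that the following holds. Call block $l$ rigid if it is unmarked and $x_a\le R$ on $A_l$.*

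- (i) *If $l,l'$ are rigid, $a\in A_l$, and $a'\in A_{l'}$ crosses an edge of $B_l$, then $s_{a'}\le s_a+\delta$. In particular, levels within $A_l$ differ by at most $\delta$.*
- (ii) *If $l$ is rigid, then an unmarked edge outside $A$ which crosses an edge of $B_l$ has length at most $\delta$.*

*If $\Psi_A(x)<\delta^2/(72R)$, nothing need be marked.*

*Proof.* Given potentials, let $\pi_l=\max_{a\in A_l}p_a$. Then $\pi_l\le q_b$ for $b\in B_l$. Since the two halves of a block have equal norms, the sum in (6.1) for $(x,w_B)$, minus $2\langle x,w_A\rangle$, equals
$$\sum_l\Big\{\sum_{a\in A_l}w_a^2\Big[\frac{(s_a-p_a)^2}{p_a}+\pi_l-p_a\Big]+\sum_{b\in B_l}w_b^2(q_b-\pi_l)\Big\}+\sum_{e\notin A}\frac{x_e^2}{p_e}.\tag{6.3}$$
All terms are non-negative, which proves (a). For (b), ignore the edges outside $A$, take $p=q=\sigma_l+\lambda$ on block $l$, and let $\lambda\downarrow0$.

For (c), choose potentials making (6.3) at most $\Theta$. Mark each block or outside edge whose term exceeds $\epsilon$. In a rigid block, for $a\in A_l$ and $b\in B_l$,
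$$(s_a-p_a)^2\le\epsilon p_a,\qquad 0\le q_b-p_a\le\epsilon.$$
As $s_a\le R$, the first inequality forces $p_a\le2R$. Hence $|s_a-p_a|\le\sqrt{2R\epsilon}\le\delta/4$. If $a'$ as in (i) crosses $b\in B_l$, then
$$s_{a'}\le p_{a'}+\delta/4\le q_b+\delta/4\le s_a+\delta/2+\epsilon\le s_a+\delta.$$
If $e$ as in (ii) crosses $b$, then $x_e^2\le\epsilon p_e\le\epsilon q_b\le3R\epsilon\le\delta^2$. For the last claim take $\Theta<\epsilon$. ∎

Take $n/2$ balanced pairs, a number $L>0$, and *targets* $\tau_j<H$. The *associated data* have one tree for each side $A$ of each pair, with inner part $Lw_A$ and leaf lengths $H-\tau_j$. Let $\Psi$ be the sum of the $n$ functions $\Psi_A$. By Lem. 6.1,
$$F(X)=\text{const}+\|x\|^2+\frac{2L}n\Psi(x)+\sum_j(X_j-H+\tau_j)^2.$$
So $\bar T$ is the star with leaf lengths $H-\tau_j$, and for $X\in\mathcal C_H$,
$$\operatorname{exc}(X)=\|x\|^2+\frac{2L}n\Psi(x)+\sum_j(g_j(x)-\tau_j)^2.\tag{6.4}$$

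### 6.4. The gap construction

Deciding whether a 3-uniform hypergraph has a 2-coloring with no monochromatic triple is NP-complete [13]. We encode each vertex and each triple by nested chains of order $k$ edges. A chain with the right lengths costs $O(k)$. A constant error on every edge accumulates along the chain and costs order $k^3$.

**Lemma 6.5.** *Given a 3-uniform hypergraph with $N$ vertices and $M$ triples, and an even square $k\ge144$, one can construct in time polynomial in $k,N,M$ three balanced pairs with integer weights at most $\sqrt k$ on $r\le24k(N+M)$ leaves, and integer targets $0\le\tau_j\le5k$, with the following properties. Put $L_0=100r^7$ and*
$$J(y,h)=\|y\|^2+L_0\Psi(y)+\sum_j(g_j(y)-\tau_j-h)^2.$$

(a) *If the hypergraph is 2-colorable, then some inner tree $y$, using only edges of the pairs, has $\Psi(y)=0$, all $g_j(y)\le5k$, and $J(y,0)\le29r$.*

(b) *Otherwise $J(y,h)>k^3/1000$ for every inner tree $y$ and every real $h$.*

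*Proof.* **Vertices.** Vertex $u$ has leaves $(u,a,b,j)$ for $a,b\in\{0,1\}$ and $1\le j\le k$, with targets $2(k-j+1)$. Its edges are
$$V^+_{u,a,j}=\{(u,a,b,i):b\in\{0,1\},\ i\le j\},\qquad V^-_{u,a,j}=\{(u,b,a,i):b\in\{0,1\},\ i\le j\}.$$
Let $\mathcal V_u^\sigma$ be the family of $2k$ edges with sign $\sigma$, and write $P_u^\sigma=V^\sigma_{u,0,k}$. Every edge of $\mathcal V_u^+$ crosses every edge of $\mathcal V_u^-$.

**Chains.** Each triple $(u_1,u_2,u_3)$ has one *chain* for each sign $\sigma$. A chain has its own leaves $f_i,z_i$ for $i=1,2,3$, and $\ell_j,\ell'_j$ for $1\le j\le3k$. The leaf $z_i$ is added to the edge $P^\sigma_{u_i}$. The edges of the chain are
$$K_j=\{f_1,f_2,f_3\}\cup\{\ell_i:i\le j\}\cup\{\ell'_i:i<j\},\qquad Q_j=\{\ell_j,\ell'_j\},\qquad D_i=\{f_i,z_i\}.$$
The targets are $5k$ for $f_i$, zero for $z_i$, and $5(k-\lceil j/3\rceil)$ for $\ell_j$ and $\ell'_j$. In total $r=4kN+2M(6k+6)$.

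**Pairs.** Pair $i$, for $i=1,2,3$, has sides named $+$ and $-$. Congruences below are modulo 3. Its blocks are:

- $(\mathcal V_u^+,\mathcal V_u^-)$ for each vertex, with unit weights;
- $(\{K_j:j\equiv i\},\{D_i\})$ for each chain, with weight 1 on these $K_j$ and weight $\sqrt k$ on $D_i$;
- $(\{K_j\},\{Q_j\})$ for each chain and each $j\not\equiv i$, with both weights 2.

The family $\mathcal V_u^\sigma$ is on side $\sigma$. In a chain of sign $\sigma$, the $K_j$ are on side $\sigma$, while $D_i$ and the $Q_j$ are on side $-\sigma$. Both sides are crossing-free. The only crossings between different blocks are those of $D_i$ with $P^\sigma_{u_i}$ and with the edges $K_j$, $j\not\equiv i$, of its chain.

**Part (a).** Let $\chi$ be a proper coloring by signs. Give length 2 to every edge of $\mathcal V_u^{\chi(u)}$. In a chain of sign $\sigma$, choose $i^*$ with $\chi(u_{i^*})\ne\sigma$. Give $K_j$ length 1 if $j\equiv i^*$ and length 2 otherwise. This defines a tree $y$, and each of its edges belongs to all three pairs.

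We check the order conditions of Lem. 6.4(b) in pair $i$. The edge $D_i$ has level 0, so it imposes no lower bound on another level. In a chain of sign $\sigma$, the common level of the $K_j$ with $j\equiv i$ is at least 1, and it equals 2 if $\chi(u_i)=\sigma$. It is therefore at least the level of $P^\sigma_{u_i}$. It is also at least the levels of the other $K_j$, which are at most 1. Hence $\Psi(y)=0$.

Finally $\|y\|^2\le4r$, and every leaf has $g_j(y)\le5k$ and $|g_j(y)-\tau_j|\le5$. So $J(y,0)\le29r$.

**Part (b).** Suppose $J(y,h)\le k^3/1000$. Then all lengths are at most $r^2$, and $\Psi(y)\le1/(100r^4)$. Apply Lem. 6.4(c) to all six sides with $R=r^2$ and $\delta=1/r$. Nothing is marked, so:

1. An edge which belongs to no pair, but crosses an edge of a pair, has length at most $\delta$.
2. Lengths within $\mathcal V_u^\sigma$ differ by at most $\delta$.
3. In a chain of sign $\sigma$, $y_{K_j}\ge y_{P^\sigma_{u_i}}-\delta$ for $j\equiv i$.

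Call $g_j(y)-\tau_j-h$ the *residual* of leaf $j$. There cannot be $k/2$ disjoint pairs of leaves in each of which the residuals differ by at least $k/12$. Such pairs would contribute at least $k^3/576$ to $J$.

Choose $\chi(u)$ so that $y$ has no edge in $\mathcal V_u^{-\chi(u)}$, and let $s_u$ be the length of $P_u^{\chi(u)}$. Fix $j\le k/2$ and put $j'=j+k/2$. An inner edge $e$ containing $(u,0,0,j)$ but not $(u,0,0,j')$ must cross an edge of $\mathcal V_u^+\cup\mathcal V_u^-$. Indeed, if $e$ crosses neither of $V^\pm_{u,0,j'}$, then it lies inside both, so it consists of leaves $(u,0,0,i)$. For the least such $i$, it crosses $V^+_{u,0,i}$.

Exactly $k/2$ of these separating edges belong to $\mathcal V_u^{\chi(u)}$. Any others present in $y$ belong to no pair. By facts 1 and 2,
$$g_{(u,0,0,j)}(y)-g_{(u,0,0,j')}(y)\le\tfrac k2(s_u+\delta)+r\delta\le\tfrac k2s_u+2.$$
The targets differ by $k$. If $s_u\le9/5$, the residuals would differ by at least $k/10-2\ge k/12$ for each $j\le k/2$. Thus $s_u>9/5$ for all $u$.

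Some triple is monochromatic under $\chi$, say of sign $\sigma$. By fact 3, every $K_j$ in its chain of sign $\sigma$ has length greater than $9/5-\delta$. Fix $j\le3k/2$ and put $j'=j+3k/2$. An edge of $y$ containing $\ell_{j'}$ but not $\ell_j$ crosses neither $K_{j'-1}$ nor $K_{j'}$. It must therefore be $\{\ell'_{j'-1},\ell_{j'}\}$, which crosses $Q_{j'}$ and so has length at most $\delta$. Hence
$$g_{\ell_j}(y)-g_{\ell_{j'}}(y)\ge\tfrac{3k}2\big(\tfrac95-\delta\big)-\delta\ge2.7k-2.$$
The targets differ by $2.5k$. So the residuals differ by at least $k/12$ for each of the $3k/2$ choices of $j$, a contradiction. ∎

### 6.5. Proofs of the hardness theorems

**Proof of Thm. 4.3(b).** We may assume $\varepsilon<1$. Choose an integer $\nu\ge1$ with $(3-\varepsilon)(1+\frac1{2\nu})<3$. Apply Lem. 6.5 with $k=(12(N+M))^{2\nu}$, so that $r\le2k^{1+1/(2\nu)}$. Take the associated data with $L=3L_0$ and $H=5k+1$. By (6.4), $\operatorname{exc}(X)=J(x,0)$ on $\mathcal C_H$.

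If the hypergraph is colorable, a tree meeting the stated guarantee has excess at most $29r^{3-\varepsilon}+1=o(k^3)$. Otherwise every clock tree has excess above $k^3/1000$. The excess of a given tree can be evaluated by Thm. 2.1, so the two cases can be distinguished. ∎

Since Lem. 6.5(b) holds for every $h$, the same proof applies when the height of the output tree is left free.

**Proof of Thm. 4.4(a).** For data in $\mathcal C_H$ the targets cannot be chosen freely, because $H-\bar T_j$ is the average of the $g_j(t^i)$. We adjust these averages with a fourth pair, up to a common constant. The cost of that constant is then shared among many copies.

Apply Lem. 6.5 with $k=(1000(N+M))^2$, write $r_0$ for its number of leaves, and put $L=4L_0$. Let $a_j=\frac18\sum_A g_j(Lw_A)$, summed over the six sides, and let $\Lambda=L+\max_ja_j$.

Replace each leaf $j$, in every edge containing it, by a *quadruple* of leaves arranged in a $2\times2$ grid. The fourth pair has one block for each quadruple, consisting of the two rows against the two columns. These four edges have weight $4(\Lambda+\tau_j-a_j)/L$.

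Take $C=\Lambda^2$ disjoint copies of this system. Form eight inner trees $Lw_A$, one for each side, with the sides united over the copies. To all eight add the leaf set $I$ of each copy as an edge of length $r_0^2$. Complete them to clock trees of a common height $H$, chosen to exceed $r_0^2+\Lambda+5k$ and all their values of $g$. A leaf in the quadruple of $j$ now has target $r_0^2+\Lambda+\tau_j$.

For $X\in\mathcal C_H$, let $x^I$ consist of the inner edges of $X$ properly contained in $I$. Let $\Psi^I$ be the function $\Psi$ of the four pairs in that copy. Define
$$c_I=\|x^I\|^2+(x_I-r_0^2)^2+L_0\Psi^I(x^I)+\sum_{v\in I}\big(g_v(x)-\text{target of }v\big)^2.$$
Expand $F$ as for (6.4), and use Lem. 6.1(b) and (c). This shows that the inner edges of $\bar T$ are the sets $I$, with length $r_0^2$, and that $\operatorname{exc}(X)\ge\sum_Ic_I$.

Suppose the hypergraph is colorable. Put the tree $y$ of Lem. 6.5(a) in every copy. Add the edges $I$ with length $r_0^2$, and a root edge of length $\Lambda$. The edges of $y$ cross no row or column, and the added edges cross nothing. The resulting clock tree has excess at most $\Lambda^2+4\cdot29r_0C\le117r_0C$.

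Suppose it is not colorable, and that $c_I\le k^3/10^4$ for some $X$ and $I$. Then $x_I>0$, so the edges outside $x^I$ contribute equally to $g_v(x)$ for all $v\in I$. The edges of $x^I$ are of three kinds.

- Unions of two or more quadruples. These define an inner tree $y$ on the original $r_0$ leaves, and $\Psi(y)\le\Psi^I(x^I)$ by monotonicity of $\Phi$.
- Subsets of one quadruple. There are at most three for each quadruple.
- Edges which split a quadruple without lying inside it. Each crosses a row or column, so it has length at most $1/r_0$ by Lem. 6.4(c) with $R=r_0^2$. Their total length is at most 4.

Choose one leaf from each quadruple. The last two kinds contribute an amount $\xi_j$ to its value of $g$, with $\sum_j\xi_j^2\le64r_0+4\Sigma$. Here $\Sigma$ is the sum of the squared lengths of edges of the second kind. Hence, for a suitable $h$,
$$J(y,h)\le8c_I+128r_0\le k^3/1000.$$
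This contradicts Lem. 6.5(b). Therefore $\Delta\ge Ck^3/10^4$.

The two cases differ by a factor $\Omega(k)$, and the number of leaves is $4r_0C=k^{O(1)}$. ∎

**Proof of Thm. 4.4(b).** By [3] there is $\rho\in(0,1)$ with the following property. Given a cubic graph on $N$ vertices and an integer $m$, it is NP-hard to distinguish a maximum cut of at least $m$ from one of at most $m-\rho N$. Parallel edges are harmless below. Fix constants in the following order, with $\gamma,k,L$ integers:
$$\theta=\rho/28,\qquad\gamma^2\ge28/\rho,\qquad\kappa=6k^2\ge32\gamma^2/\theta^3,\qquad R=\gamma+2+2\gamma/\sqrt\theta,$$
$$\delta=\theta/(4\kappa+4k),\qquad\epsilon=\delta^2/(36R),\qquad L\ge9\gamma^2/(\theta\epsilon).$$

*Construction.* Replace each graph edge by two opposite arcs. A vertex $u$ has leaves $(u,\alpha,j)$, where $\alpha$ is one of its six incident arcs and $1\le j\le\kappa$. They form a grid with six rows $\mathrm{Row}(u,\alpha)$ and $\kappa$ columns. An arc $\alpha=(u,v)$ has two more leaves $o_\alpha,o'_\alpha$, and edges
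$$P_\alpha=\mathrm{Row}(u,\alpha)\cup\mathrm{Row}(v,\alpha)\cup\{o_\alpha\},\qquad Q_\alpha=\{o_\alpha,o'_\alpha\}.$$

Let $A$ consist of the rows and the $P_\alpha$, and let $B$ consist of the columns and the $Q_\alpha$. Each vertex is a block, with row weight $k$ and column weight 1. Each $(\{P_\alpha\},\{Q_\alpha\})$ is a block with weights $k+1$. The only crossings between blocks are those of $P_\alpha$ with the columns of $u$ and $v$.

Define $z$ on $A$ to be $\gamma+2$ on the tail row of each arc, and $\gamma$ on its head row and on $P_\alpha$. Let $t^1=Lw_A+2z$ and $t^2=Lw_B$. Complete both to clock trees of height $H=2\Lambda+4\gamma+5$, where $\Lambda=L(k+1)$. The targets $\tau=(g(t^1)+g(t^2))/2$ are:

- $\Lambda+\gamma+z_e$ on the leaves of a row $e$;
- $\Lambda+\gamma$ at $o_\alpha$;
- $\Lambda/2$ at $o'_\alpha$.

Since $\Phi(x,t^1)\ge L\Phi(x,w_A)\ge L\langle x,w_B\rangle$, there is a computable constant $F_1$ with
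$$F(X)\ge F_1+\|x-z\|^2+L\Psi_A(x)+\sum_j(X_j-H+\tau_j)^2.\tag{6.5}$$
Equality holds when $x$ is supported in $A$.

*A large cut.* Let $\chi$, with values $\pm1$, cut at least $m$ edges. Give the rows of $u$ length $\gamma+1+\chi(u)$. Give $P_\alpha$ length $\gamma$ if $\alpha$ goes from $+1$ to $-1$, and omit it otherwise. Lem. 6.4(b) gives $\Psi_A(x)=0$. With leaf lengths $H-\tau_j$, this tree has $F\le F_1+12N+\gamma^2(3N-m)$.

Its leaves fall short of height $H$ by $\tau_j-g_j(x)$. This shortfall is constant on each inner edge present, and takes at most five values, all in $(0,H]$. For each value $b$, add the edge consisting of all leaves with shortfall at least $b$. Give it length $b$ minus the next smaller value, or length $b$ if there is none. These edges cross nothing present, and their total length is at most $H$.

The result is a clock tree within distance $H$ of the previous tree. All lengths are bounded and $r=O(N)$, so $F=O(N)$ at both trees. Therefore
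$$\min_{\mathcal C_H}F\le F_1+\gamma^2(3N-m)+12N+O(\sqrt N).\tag{6.6}$$

*No large cut.* Let $X\in\mathcal C_H$ satisfy $F(X)\le F_1+4\gamma^2N$. By (6.5), at most $\theta N$ rows are longer than $R$. Lem. 6.4(c), with $\Theta=9\gamma^2N/L$, marks at most $\theta N$ objects. Discard an arc if the block of one of its endpoints is not rigid, or if $P_\alpha$ contains a marked edge. This discards at most $12\theta N$ arcs.

Let $s_u$ be the length of one fixed row of $u$. Consider a remaining arc $\alpha=(u,v)$ with $P_\alpha\in E_X$. Only edges properly inside $P_\alpha$ can separate its leaves. There are at most $2\kappa$ such inner edges. Each one other than the two rows crosses a column of $u$ or $v$, so it has length at most $\delta$. The rows of a rigid block differ in length by at most $k\delta$. Thus, for every $j$,
$$\big|g_{(u,\alpha,j)}(x)-g_{(v,\alpha,j)}(x)-(s_u-s_v)\big|\le(2\kappa+2k)\delta=\theta/2.$$
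The targets differ by 2. If $|s_u-s_v-2|>\theta$, these leaves contribute at least $\kappa\theta^2/8\ge4\gamma^2/\theta$ to (6.5). This happens for at most $\theta N$ arcs, which we also discard.

Let $q$ be the number of surviving arcs with $P_\alpha\in E_X$. They satisfy $|s_u-s_v-2|\le\theta$, so they come from distinct graph edges. Color $u$ by the parity of $\lfloor(s_u+\xi)/2\rfloor$, with $\xi$ uniform on $[0,2)$. Each of these $q$ edges is cut with probability at least $1-\theta/2$. Hence $q\le m-\rho N+\theta N$.

It follows that $X$ contains at most $m-\rho N+14\theta N=m-\rho N/2$ of the edges $P_\alpha$. Each missing one contributes $\gamma^2$ to (6.5), so
$$F(X)\ge F_1+\gamma^2(3N-m+\rho N/2)\ge F_1+\gamma^2(3N-m)+14N.$$
This bound also holds when $F(X)>F_1+4\gamma^2N$. Compared with (6.6), it gives a gap $\Omega(N)$ in an optimum of size $O(N)$.

Finally, refine the two data trees to binary trees using new edges of length $r^{-3}$, and shorten leaf edges to keep the height. Each tree moves by less than 1. So the optimum changes by $O(\sqrt N)$, and the gap persists. ∎

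**Proof of Thm. 4.5.** Given a graph with $N$ vertices and $M$ edges, and $1\le m\le M$, it is NP-complete to decide whether some cut has at least $m$ edges [5].

A *literal* is a pair $\ell=(u,\pm)$, and $\bar\ell$ is its opposite. We use certain sets of literals, called *tests*. Each ordered adjacent pair $(u,v)$ gives a test $\{(u,+),(v,-)\}$ with price 2. One further test contains all literals and has price $4MN-4M+2m-1$.

There is a leaf $o_u$ for each vertex, a leaf $y_c$ for each test $c$, and two leaves $f_{c,\ell},z_{c,\ell}$ for each $\ell\in c$. For a literal $\ell$ of vertex $u$, define
$$U_\ell=\{o_u\}\cup\{z_{c,\ell}:c\ni\ell\},\qquad Y_c=\{y_c\}\cup\{f_{c,\ell}:\ell\in c\},\qquad D_{c,\ell}=\{f_{c,\ell},z_{c,\ell}\}.$$
Each incidence $\ell\in c$ gives a balanced pair with unit weights and blocks $(\{Y_c\},\{D_{c,\ell}\})$ and $(\{U_\ell\},\{U_{\bar\ell}\})$. The only crossing between these blocks is that of $U_\ell$ with $D_{c,\ell}$.

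The target is $4M$ at each $o_u$, minus the price of $c$ at $y_c$, and zero elsewhere. Put
$$W=\sum_j|\tau_j|,\qquad\delta=1/(4rW),\qquad L=72nrW/\delta^2,\qquad H=4M+1,$$
and take the associated data. Define the *gain* $\Gamma(x)=\sum_j\tau_jg_j(x)$. By (6.4), on $\mathcal C_H$,
$$F(X)-F(X^\circ)=\|x\|^2+\sum_jg_j(x)^2+2\Big(\frac Ln\Psi(x)-\Gamma(x)\Big).\tag{6.7}$$

Given an assignment of signs, give length 1 to $U_\ell$ for each true literal, and to $Y_c$ for each test containing a true literal. Lem. 6.4(b) gives $\Psi(x)=0$. Exactly one test is missed for each cut edge, so
$$\Gamma(x)=2(\text{size of the cut}-m)+1.\tag{6.8}$$
If some cut has at least $m$ edges, small multiples of this $x$ make (6.7) negative. Then $X^\circ$ is not a local minimizer.

Suppose instead that every cut has fewer than $m$ edges. By (6.7) it suffices to prove $\Gamma(x)\le\frac Ln\Psi(x)$ for all inner trees $x$. By homogeneity, assume the longest edge has length 1. Then $\Gamma(x)\le rW$, so we may assume $\Psi(x)<\delta^2/72$. Lem. 6.4(c) now applies with $R=1$ and nothing marked. It gives $x_{U_\ell}\le x_{Y_c}+\delta$ for $\ell\in c$.

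We claim that every inner edge other than the $U_\ell$, the $Y_c$ and $[r]$ has length at most $\delta$. It is enough to show that it crosses an edge of a pair to which it does not belong. The edge $D_{c,\ell}$ crosses $Y_c$ in the pair of another literal of $c$.

Next, let $e$ be an inner edge crossing no data edge. The inner data edges separate all pairs of leaves, so $e$ contains one of them. If $e$ contains a data edge, it contains every data edge crossing that one. The crossing graph of the inner data edges is connected, and these edges cover all leaves. So $e=[r]$, which proves the claim.

Obtain $x'$ by deleting these short edges and reducing each $x_{U_\ell}$ by $\delta$, stopping at zero. Then $\Gamma(x)\le\Gamma(x')+1/4$ and $\max_e x'_e\ge3/4$. Also $x'_{U_\ell}\le x'_{Y_c}$ for $\ell\in c$.

Consider a nonempty level set $\{e:x'_e>\lambda\}$ with $\lambda\ge0$, and give its edges unit length. Its gain is at most $-1$, for the following reasons. Each $Y_c$ has gain at most $-1$, and so does $[r]$, whose gain is $1-2m$. This settles level sets without a literal. Otherwise, the literals present are consistent, and all tests containing them are present. Complete them to an assignment. Each added literal gains $4M$ and requires new tests of total price at most $2M$. So the gain of the level set is at most that in (6.8), which is at most $-1$.

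Integrating over $\lambda$ gives $\Gamma(x')\le-3/4$. Hence $\Gamma(x)<0\le\frac Ln\Psi(x)$, and $X^\circ$ is the unique clock mean. ∎

## 7. Concluding remarks and research directions

For constraints preserved by contracting edges, optimization relative to the orthant of the Fréchet mean is globally exact. For the molecular clock it loses at most a factor $r^2$ in the excess, and the exponent cannot be improved in polynomial time unless P = NP.

These lower bounds depend on including leaf edges in the metric, as in [17]. If leaf edges are ignored, as in the bounded BHV space of [6], the constraint becomes $g_j(x)\le H$ and Cor. 4.2 applies. The choice between the two metrics therefore matters computationally.

Several questions remain. The constant in Thm. 4.4 is very small, and we do not know the sharp exponent for the excess when the data obey the clock. For such data, the best approximation factor for $F$ itself lies between $1+c$ and 4. Our reductions also need at least two trees, so the complexity of finding the clock tree nearest to a single given tree is open.
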